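# A Short Convergence Proof for Recursive Least-Squares Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

RLS-TD($\lambda$) estimates the value function of a Markov chain by a recursive least-squares method with eligibility traces. The main theorem of Xu, He and Hu (2002) states that it converges with probability one to the TD($\lambda$) fixed point. This paper gives a short, complete proof for countable state spaces, square-integrable features and rewards, and arbitrary initial states. The main simplification is to eliminate the features in favour of the trace. The quadratic form of the limiting matrix then becomes a sum of two squares, and no transition operator, Bellman operator or contraction estimate is needed. The time averages are handled by one inequality along the sample path. The only result quoted about Markov chains is their classical strong law of large numbers.

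## 1. Introduction

A basic task in reinforcement learning is to predict the long-term reward of a fixed policy from observed transitions. The standard method is TD($\lambda$) (Sutton, 1988), whose convergence with linear function approximation was established by Tsitsiklis and Van Roy (1997). Least-squares versions were introduced by Bradtke and Barto (1996) for $\lambda=0$ and by Boyan (2002) for general $\lambda$. Xu, He and Hu (2002) proposed the recursive form RLS-TD($\lambda$), and their Theorem 1 states that it has the same limit as TD($\lambda$).

Their proof has three steps: the recursion solves a linear system, the averaged coefficients of that system converge, and the limiting matrix is non-singular. Only the first step is carried out in their paper. The second is asserted, and the third rests on the analysis of Tsitsiklis and Van Roy.

We keep this outline and prove each step in a few lines. For the third step, the usual approach expands the trace in the features and studies the resulting infinite series. We substitute in the opposite direction. A feature vector is a combination of just two consecutive traces, so the calculation is finite and uses only stationarity.

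Section 2 fixes notation and reviews the existing proofs. Section 3 states the theorem and the lemmas behind it. Section 4 examines the hypotheses on three small chains, and Section 5 concludes. Appendices A and B contain the whole proof. Appendix C treats the choice of the initial matrix.

## 2. Previous Work on the Convergence of Least-Squares TD Algorithms

Let $\{x_t\}$ be a Markov chain on a finite or countable set $S$, with transition probabilities $p_{ij}$ and stationary distribution $\pi$. Let $\phi:S\to\mathbb R^n$ be the vector of basis functions, and let $|\cdot|$ be the Euclidean norm. Fix $0<\gamma\le1$ and $0\le\lambda\le1$ with $\beta:=\gamma\lambda<1$. (For $\gamma=\lambda=1$ the limit equation of Xu et al. is undefined; see Section 4.) Write

$$\phi_t=\phi(x_t),\qquad r_t=r(x_t,x_{t+1}),\qquad d_t=\phi_t-\gamma\phi_{t+1}.$$

The eligibility trace is

$$z_{-1}=0,\qquad z_t=\beta z_{t-1}+\phi_t=\sum_{k=0}^{t}\beta^k\phi_{t-k}.\tag{1}$$

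It includes the current feature, as in equation (72) of Xu et al.

Let $E_0$ denote expectation for the stationary chain indexed by $t\in\mathbb Z$. For square-integrable features, the series

$$\bar z_t=\sum_{k\ge0}\beta^k\phi_{t-k}\tag{2}$$

converges in $L^2$, because the norms of its terms decrease geometrically. The process $\bar z_t$ is stationary and satisfies $\bar z_t=\beta\bar z_{t-1}+\phi_t$. The TD($\lambda$) fixed point is defined by

$$AW^*=b,\qquad A=E_0[\bar z_0d_0^\top],\qquad b=E_0[\bar z_0r_0],\tag{3}$$

which is equation (11) of Xu et al.

The existing proofs that $A$ is non-singular substitute (2) into (3). Tsitsiklis and Van Roy (1997) express the moments through powers of the transition matrix, show that this matrix is non-expansive in $L^2(\pi)$, and deduce that a multi-step Bellman operator is a contraction. For finite chains one can instead check the row and column sums of a matrix built from the resolvent (Sutton, Mahmood and White, 2016). Sakha, Kamalapurkar and Meyn (2026) work with the autocorrelations of the features and include $\gamma=1$.

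The closest result to ours is due to Liu and Olshevsky (2021), who build on Ollivier (2018). For finite chains, they write $v^\top Av$ as a squared norm plus an infinite series of multi-step Dirichlet forms. Our Lemma 3 is their identity when $\lambda=0$. For $\lambda>0$ it still has only two terms, and we have not found this form in the literature.

Convergence of the averaged coefficients was proved for finite chains by Nedić and Bertsekas (2003). Yu (2010) treats the harder off-policy case, using Markov chains on topological spaces. Tagorti and Scherrer (2014) obtain rates on countable spaces by truncating the trace, assuming bounded data and exponential mixing.

The shortest argument known to us applies the ergodic theorem for stationary processes to (2), as Devraj, Kontoyiannis and Meyn (2018) do for $\lambda=1$ in a stationary setting. For the present theorem, that route requires ergodicity of the shift on path space, a comparison of $z_t$ with $\bar z_t$, and a transfer to arbitrary initial states.

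Our Lemma 2 avoids these three steps by summing lag by lag along the observed path. That device is not new. It appears for finite chains in Bertsekas and Yu (2009) and Osogami (2019), and in the theory of filtered quasi-stationary signals (Ljung, 1999, Chapter 2). The bound (12) below is all that is needed to justify it for unbounded data.

## 3. The Convergence Theorem for RLS-TD($\lambda$)

The theorem concerns the standard algorithm, whose forgetting factor is one. It starts from any $W_0\in\mathbb R^n$ and $P_0=\delta I$ with $\delta>0$, and computes

$$K_{t+1}=\frac{P_tz_t}{1+d_t^\top P_tz_t},\qquad W_{t+1}=W_t+K_{t+1}(r_t-d_t^\top W_t),\qquad P_{t+1}=P_t-K_{t+1}d_t^\top P_t.\tag{4}$$

Define

$$M_T=P_0^{-1}+\sum_{t=0}^{T-1}z_td_t^\top,\qquad c_T=P_0^{-1}W_0+\sum_{t=0}^{T-1}z_tr_t.\tag{5}$$

Appendix A verifies that (4) never divides by zero if and only if every $M_T$ is non-singular, and that in this case

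$$W_T=M_T^{-1}c_T.\tag{6}$$

The hypotheses are numbered as in Xu et al.

**Assumption 1.** *The chain is irreducible and has a stationary distribution $\pi$, with $\pi(i)>0$ for all $i$.*

**Assumption 2.** *$E_0[r_0^2]<\infty$.*

**Assumption 3.** *The $n$ components of $\phi$ are linearly independent functions on $S$.*

**Assumption 4.** *$E_0[|\phi_0|^2]<\infty$.*

**Assumption 5.** *With probability one, $M_T$ is non-singular for every $T$.*

Aperiodicity is not required. Assumption 5 says only that the algorithm is well defined. Xu et al. print it with a factor $1/T$ before the sum, although the matrix inverted in their proof is $M_T$. Section 4 shows that nothing is lost by this correction.

**Theorem 1.** *Let Assumptions 1–5 hold.*

*(a) If $\gamma<1$, equation (3) has a unique solution $W^\ast$. If $\gamma=1$, it has a unique solution if and only if the constant function $1$ is outside the span of the basis functions.*

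*(b) Whenever (3) has a unique solution, $W_T\to W^\ast$ with probability one, for every initial distribution and every $W_0$.*

The condition for $\gamma=1$ is familiar from average-cost TD learning (Tsitsiklis and Van Roy, 1999).

We quote the following textbook strong law, which involves no traces. The general case is the case $m=0$ applied to the chain of windows $(x_t,\dots,x_{t+m})$.

**Lemma 1** (Brémaud, 1999, Section 3.4). *Under Assumption 1, let $h:S^{m+1}\to\mathbb R$ satisfy $E_0|h(x_0,\dots,x_m)|<\infty$. For every initial distribution, with probability one,*

$$\frac1T\sum_{t=0}^{T-1}h(x_t,\dots,x_{t+m})\to E_0[h(x_0,\dots,x_m)].$$

The theorem follows from the next two lemmas. Both are proved, together with the theorem, in Appendix B.

**Lemma 2.** *Under Assumptions 1 and 4, let $y_t=y(x_t,x_{t+1})$ be real with $E_0[y_0^2]<\infty$. For every initial distribution, with probability one,*

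$$\frac1T\sum_{t=0}^{T-1}z_ty_t\to E_0[\bar z_0y_0].\tag{7}$$

**Lemma 3.** *Under Assumptions 1 and 4, let $v\in\mathbb R^n$ and $u_t=v^\top\bar z_t$. Then*

$$v^\top Av=(1-\beta)(1-\gamma)\,E_0[u_0^2]+\frac{\beta+\gamma}{2}\,E_0[(u_1-u_0)^2].\tag{8}$$

Xu et al. remark, without proof, that a suitable $\delta$ ensures Assumption 5. The substitution behind Lemma 3 holds on each path and gives an explicit choice. The following supplement is proved in Appendix C and is not used for Theorem 1.

**Theorem 2.** *For all but countably many $\delta>0$, every $M_T$ is non-singular on every path. If $|\phi(i)|\le L$ for all $i$, this holds for every $0<\delta<2(1-\beta)^2/(\gamma L^2)$.*

## 4. Examples on Small Markov Chains

The following examples show that our conventions exclude only cases in which the original statement has no meaning or is false. All three have $n=1$ and $\lambda=0$.

(1) *No discounting.* Take one state, $\phi=r=1$ and $\gamma=1$. Assumptions 1–5 hold, but (3) reads $0\cdot W^*=1$, and $W_T=W_0+\delta T$ diverges. So for $\gamma=1$ one must require that (3) determine $W^*$, as the wording of Xu et al. presupposes.

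When $\gamma=\lambda=1$, for any chain, translating $z$ maps an invariant distribution of $(x_t,x_{t+1},z_t)$ to a different one. The unique invariant distribution used to define their equation (11) therefore does not exist.

(2) *The printed form of Assumption 5.* Take $S=\{0,1,4\}$, $p_{ij}=1/3$, $\phi(i)=i$, $\gamma=1/2$, $\delta=1$ and $x_0=0$. Then $z_0d_0=0$ and $z_td_t\ge-1$ for all $t$. Hence $P_0^{-1}+T^{-1}\sum_{t<T}z_td_t\ge1/T$ on every path. Yet $M_2=0$ on paths beginning $0,1,4$, so the algorithm divides by zero with positive probability.

Appendix B proves, without any form of Assumption 5, that almost surely $M_T^{-1}c_T$ exists for large $T$ and tends to $W^*$. Thus, under either form, (4) converges on almost every path on which it is defined.

(3) *A forgetting factor $\mu<1$.* Take independent uniform states in $\{-1,1\}$, $\phi=1$, $r_t=x_t$ and $\gamma=1/2$. The forgetting-factor variant has $K_{t+1}=P_{t+1}$ and $P_{t+1}^{-1}=\mu P_t^{-1}+1/2$, so $K_t\to2(1-\mu)>0$. If $W_t$ converged, then so would $r_t=W_t/2+(W_{t+1}-W_t)/K_{t+1}$, and this has probability zero. The restriction to $\mu=1$, which the original proof also makes, is therefore needed.

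## 5. Conclusions

The convergence of RLS-TD($\lambda$) follows from the classical strong law, one dominated limit and the two-square identity (8). No mixing rate, boundedness assumption or operator estimate is involved. For $\gamma<1$, the Markov property enters only through Lemma 1. The proof therefore applies on general state spaces to any process whose window averages converge to those of a stationary process as in that lemma, with Assumption 3 read in $L^2(\pi)$.

## Appendix A. Derivation of the Closed Form

This is the standard recursive least-squares calculation. Suppose $M_tP_t=I$ and $M_tW_t=c_t$, as is true for $t=0$. Put $q_t=1+d_t^\top P_tz_t$. Since $M_{t+1}=M_t+z_td_t^\top$,

$$M_{t+1}P_tz_t=q_tz_t.\tag{9}$$

If $q_t=0$, then $P_tz_t\ne0$, and (9) shows that $M_{t+1}$ is singular. If $q_t\ne0$, then (9) gives $M_{t+1}K_{t+1}=z_t$, and hence

$$\begin{aligned}M_{t+1}P_{t+1}&=(I+z_td_t^\top P_t)-z_td_t^\top P_t=I,\\ M_{t+1}W_{t+1}&=(c_t+z_td_t^\top W_t)+z_t(r_t-d_t^\top W_t)=c_{t+1}.\end{aligned}\tag{10}$$

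Induction gives (6) and the equivalence stated before it. ∎

## Appendix B. Proof of Theorem 1

**Proof of Lemma 2.** By (1),

$$\frac1T\sum_{t=0}^{T-1}z_ty_t=\sum_{k\ge0}\beta^kC_T(k),\qquad C_T(k)=\frac1T\sum_{t=k}^{T-1}\phi_{t-k}y_t,\tag{11}$$

where empty sums are zero. A product of square-integrable variables is integrable. So Lemma 1 gives, with probability one, $C_T(k)\to E_0[\phi_{-k}y_0]$ for all $k$. Moreover, $2|\phi_{t-k}||y_t|\le|\phi_{t-k}|^2+y_t^2$ gives

$$|C_T(k)|\le\frac1{2T}\sum_{t=0}^{T-1}\bigl(|\phi_t|^2+y_t^2\bigr).\tag{12}$$

The right side does not depend on $k$. By Lemma 1 it converges almost surely, so it is bounded in $T$ on almost every path. On such a path, dominated convergence for series shows that (11) tends to $\sum_k\beta^kE_0[\phi_{-k}y_0]$. This equals $E_0[\bar z_0y_0]$, because (2) converges in $L^2$. ∎

**Proof of Lemma 3.** Substituting $\phi_t=\bar z_t-\beta\bar z_{t-1}$ into $d_t=\phi_t-\gamma\phi_{t+1}$ gives

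$$d_t=(1-\beta)(1-\gamma)\bar z_t+\beta(\bar z_t-\bar z_{t-1})+\gamma(\bar z_t-\bar z_{t+1}).\tag{13}$$

Therefore

$$v^\top Av=(1-\beta)(1-\gamma)E_0[u_0^2]+\beta E_0[u_0(u_0-u_{-1})]+\gamma E_0[u_0(u_0-u_1)].$$

By stationarity, each of the last two expectations equals $E_0[u_0^2]-E_0[u_0u_1]=\tfrac12E_0[(u_1-u_0)^2]$. ∎

**Proof of Theorem 1(a).** Suppose $Av=0$. Put $f=v^\top\phi$, so that $f(x_t)=u_t-\beta u_{t-1}$ in the stationary chain. Both terms on the right of (8) are non-negative, so both vanish.

If $\gamma<1$, then $u_0=0$ almost surely, and by stationarity $u_{-1}=0$ too. Thus $f(x_0)=0$ almost surely. Since $\pi>0$, we get $f\equiv0$, and Assumption 3 gives $v=0$.

If $\gamma=1$, then $u_1=u_0=u_{-1}$ almost surely, so $f(x_1)=f(x_0)$. Thus $f(i)=f(j)$ whenever $p_{ij}>0$, and $f$ is constant by irreducibility. If $1$ is outside the span of the basis functions, this constant is zero and again $v=0$. Conversely, if $w^\top\phi\equiv1$, then $w\neq0$ and $d_0^\top w=0$, so $Aw=0$. ∎

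**Proof of Theorem 1(b).** Apply Lemma 2 to $r_t$ and to each component of $d_t$. These are square-integrable by Assumptions 2 and 4. With probability one, $M_T/T\to A$ and $c_T/T\to b$. Since $A$ is non-singular, so is $M_T$ for all large $T$, and

$$M_T^{-1}c_T=(M_T/T)^{-1}(c_T/T)\to A^{-1}b=W^*.$$

By Assumption 5 and (6), the left side is $W_T$. ∎

## Appendix C. Proof of Theorem 2

For a given finite path $(x_0,\dots,x_T)$, the matrix $M_T$ is singular only if $-1/\delta$ is an eigenvalue of $\sum_{t<T}z_td_t^\top$. This excludes at most $n$ values of $\delta$. There are countably many finite paths, which proves the first claim.

For the second claim, let $|v|=1$ and now put $u_t=v^\top z_t$. Then $u_{-1}=0$ and $|u_t|\le L/(1-\beta)$. By (1), identity (13) holds for $t\ge0$ with $z$ in place of $\bar z$. Using $a(a-a')\ge(a^2-a'^2)/2$ and telescoping, we obtain

$$v^\top M_Tv\ \ge\ \frac1\delta+\frac\beta2u_{T-1}^2+\frac\gamma2(u_0^2-u_T^2)\ \ge\ \frac1\delta-\frac{\gamma L^2}{2(1-\beta)^2}\ >\ 0.$$

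Hence $M_T$ is non-singular. ∎
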